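\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{\intercal}
\newcommand{\relu}{\operatorname{relu}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Sharp Limits of Convex Programming for Spiked Matrix Recovery\\ with Generative Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spike in the range of an expansive Gaussian ReLU network $G:\R^k\to\R^n$ can be recovered by nonconvex gradient descent from about $k\log n$ samples. We ask whether a tractable convex program can do the same, as $\ell_1$ minimization does in sparse linear regression. We prove, without any complexity assumption, that no semidefinite program of size $\exp(k^{1/7})$ can, even if it is designed from the weights with unlimited computation. When $n$ is polynomial in $k$, every such program needs $\Omega(n)$ samples to be consistent, like PCA with no prior. In general we determine the best error of these programs up to constants. It is $(\log k/\log n)^{3/4}$, and it does not improve as the sample size grows from $\sqrt n$ to nearly $n$. The results hold at every fixed depth, in the Wishart and Wigner models, and a similar lower bound holds in compressed sensing. Under a standard lattice assumption, we also rule out polynomially small error for every efficiently solvable convex penalty. Thus generative priors close the computational-to-statistical gap for gradient methods and leave a nearly maximal gap for convex ones.
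\end{abstract}

\section{Introduction}

We consider the estimation of a vector $y_\star\in\R^n$ from a noisy rank-one matrix, in two standard models.
\begin{itemize}
\item In the \textbf{Spiked Wishart Model} one observes
\begin{equation}\label{eq:ws}
Y=u\,y_\star^\T+\sigma Z\in\R^{N\times n},
\end{equation}
where $u\in\R^N$ and $Z$ have independent $\mathcal N(0,1)$ entries.
\item In the \textbf{Spiked Wigner Model} one observes
\begin{equation}\label{eq:wg}
Y=y_\star y_\star^\T+\nu\mathcal H\in\R^{n\times n},
\end{equation}
where $\mathcal H$ is a GOE matrix with off-diagonal variance $1/n$.
\end{itemize}
The spike is $y_\star=G(x_\star)$, the output of a known generative network
\begin{equation}\label{eq:G}
G(x)=\relu(W_d\cdots\relu(W_1x)\cdots),\qquad W_i\in\R^{n_i\times n_{i-1}},\quad n_0=k,\quad n_d=n.
\end{equation}

For expansive Gaussian weights, Cocola, Hand and Voroninski \cite{CHV20} showed that least squares over the latent space has a benign landscape once $N\gtrsim k\log n$. They later proved that a subgradient method converges in polynomial time \cite{CHV21}. They contrast this with matrices that are both sparse and of low rank. There, much of the evidence for a computational-to-statistical gap is that convex relaxations need about $s^2$ samples at sparsity $s$ \cite{LV,OJFEH,KNV}. They conclude that low rank and a generative prior are not inherently hard to combine.

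This comparison sets a nonconvex method for one prior against convex methods for the other. It leaves open whether the range of $G$ has a good tractable relaxation, or whether nonconvexity is essential.

We show that it is essential. Judged by semidefinite programs, the generative prior has a gap of $k$ versus $n$, which can be exponential, where sparsity has a gap of $s$ versus $s^2$.

\subsection{Problem formulation and main results}

As in \cite{CHV20}, the data enter through a matrix $M$. We also define a noise level $\theta$:
\begin{itemize}
\item for the \textbf{Wishart model}, $M=Y^\T Y/N-\sigma^2I_n$ and $\theta=\sigma\sqrt{n/N}$;
\item for the \textbf{Wigner model}, $M=Y$ and $\theta=\nu$.
\end{itemize}
Take $\sigma=1$ in this discussion. Plain PCA is consistent only if $\theta\to0$. The method of \cite{CHV21} has error $O(\theta\sqrt{k\log n/n})$ whenever this quantity is small. We study the estimators
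\begin{equation}\label{eq:est}
\hat X\in\operatorname*{argmin}_{X\succeq0}\ \Phi(X)-\ip MX
\end{equation}
of $y_\star y_\star^\T$, where $\Phi$ is a closed proper convex function. It may depend arbitrarily on $G$ and on the noise parameters, but not on the data. The choice $\Phi=\frac12\|\cdot\|_F^2+\Psi$ gives least squares with a convex penalty or constraint $\Psi$. The usual relaxations of sparse PCA also have the form \eqref{eq:est}.

A set has a \emph{lift of size $R$} if it is an affine image of an affine section of the cone of $R\times R$ positive semidefinite matrices. We say that $\Phi$ has \emph{size $R$} if its epigraph has such a lift. This covers linear and second-order cone programs, sum-of-squares relaxations, and penalties computed by input-convex ReLU networks.

\begin{thm}[Informal]
Let $G$ have Gaussian weights and fixed depth, and put $\alpha=\log n/\log k$.
\begin{enumerate}
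\item[A.] If $\theta\gg\alpha^2$, every program \eqref{eq:est} of size at most $\exp(k^{1/7})$ has error $\gtrsim\alpha^{-3/4}$. In the Wishart model the condition reads $N\ll n/\alpha^4$.
\item[B.] A program of size $O(n^2)$ has error $\lesssim\alpha^{-3/4}$ whenever $\theta\le n^{1/4}$, that is, $N\ge\sqrt n$.
\item[C.] In compressed sensing, a regularizer of size at most $\exp(k^{1/7})$ needs $\gtrsim n/\alpha^2$ measurements.
\item[D.] Suppose that lattice problems are hard and the widths are polynomial in $k$. Then no efficiently solvable program \eqref{eq:est}, of any size, has error $n^{-\epsilon}$ at noise level $\theta\ge n^\epsilon$.
\end{enumerate}
\end{thm}

For example, if $n=k^{10}$ and $N=k^9$, the gradient method has error $k^{-4}$ up to a logarithm, while the programs in A have error bounded away from zero. If $k$ is about $\log^8n$, the gradient method passes below the error in A with $\operatorname{polylog}n$ samples, while these programs need $n/\operatorname{polylog}n$.

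Convexity alone is not the obstruction. Let $\Phi$ be the convex envelope of $\frac12\|X\|_F^2$ restricted to a fine net of $\{G(x)G(x)^\T:\|x\|=1\}$. This gives a linear program of size $\exp(O(k\log n))$ that computes least squares over the net.

Our lower bounds concern the solution of the convex program. They do not cover arbitrary nonconvex post-processing of that solution, which could itself be a gradient method over the latent space.

\section{Related work}

\subsubsection*{Recovery with a generative network prior}
Recovery guarantees for generative priors begin with Bora et al.\ \cite{BJPD}, and the Gaussian model \eqref{eq:G} is due to Hand and Voroninski \cite{HV}. In that model a gradient method solves compressed sensing from $O(k\log n)$ measurements \cite{HHHV}. For spiked matrices, Aubin et al.\ \cite{ALMKZ} found no algorithmic gap in the proportional limit, and Cocola \cite{Coc} weakened the expansivity assumed in \cite{CHV21}. Liu et al.\ \cite{LLGHS} treat general generators, assuming a projection onto the range. All of these methods are nonconvex. We know of no earlier lower bound for convex estimators under a random generative prior.

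\subsubsection*{Limits of convex estimators}
Atomic norms turn a signal model into a convex penalty \cite{CRPW}, and relaxing the penalty trades samples for computation \cite{CJ}. The lower bounds in \cite{LV,OJFEH,KNV} concern particular families of relaxations. Celentano and Montanari \cite{CM} prove a barrier for a broad class of convex penalties in linear regression. Their barrier is a gap in the limiting risk at proportional sample size, and it does not depend on the complexity of the penalty. Ours is caused by complexity and changes the order of the sample size.

\subsubsection*{Semidefinite lifts and quiet planting}
Superpolynomial lower bounds on semidefinite lifts of explicit polytopes are due to Lee, Raghavendra and Steurer \cite{LRS}, and exponential ones have appeared recently \cite{KL,BI}. In particular, \cite[Theorem 3.4]{BI} shows that a positive semidefinite matrix function on the cube is, after noise, close to a positive semidefinite polynomial of low degree. Our Lemma~\ref{lem:psd} is a Gaussian counterpart. We prove the form we need and claim no novelty for the principle. Average-case bounds for linear lifts were obtained from planted distributions in \cite{BCR}.

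Computationally quiet planting was used by Bandeira, Kunisky and Wein \cite{BKW} to argue that certification is hard. Correlating a ReLU with a function that has no low-degree part, or with continuous LWE labels, is an idea from the hardness of agnostic learning \cite{DKZ,DKR}.

Our problem differs from these in that it is solvable in polynomial time, so there is no hardness of the problem itself to transfer. The new steps are a quiet planting for deep networks with the optimal correlation, and a way to turn the accuracy of an estimator into a bound that this planting violates.

\section{Convex recovery under a generative network prior}

\begin{assumption}\label{as:G}
The depth $d\ge1$ is fixed. The matrices $W_i$ are independent with i.i.d.\ $\mathcal N(0,2/n_i)$ entries. The widths satisfy $n_i\ge k$ and $n\le\exp(k^{1/8})$. The vector $x_\star$ is uniform on the sphere $\mathcal S^{k-1}$, and in the Wishart model $N\ge k$.
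\end{assumption}

The scaling makes $\|y_\star\|\approx1$. Expansivity is allowed but not required. Throughout, $\alpha=\log n/\log k\ge1$, the constants $c,C>0$ depend only on $d$, and $o(1)$ refers to $k\to\infty$.

\begin{thm}[Spiked matrices]\label{thm:main}
Under Assumption~\ref{as:G}, the following holds with probability $1-o(1)$ over $G$. For every $\Phi$ of size at most $\exp(k^{1/7})$, in both models \eqref{eq:ws} and \eqref{eq:wg},
\[
\PP\Big(\text{some minimizer of \eqref{eq:est} satisfies }\|\hat X-y_\star y_\star^\T\|_F\le c\,\alpha^{-3/4}\Big)\le\frac{C\alpha}{\sqrt\theta}+o(1).
\]
This probability is over $x_\star$ and the noise.
\end{thm}

We do not assume that the domain of $\Phi$ contains the matrices $G(x)G(x)^\T$, or that the program has bounded coefficients. Proposition~\ref{prop:upper} below shows that the rate $\alpha^{-3/4}$ is sharp.

\begin{thm}[Compressed sensing]\label{thm:cs}
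Under Assumption~\ref{as:G}, the following holds with probability $1-o(1)$ over $G$. Let $\Phi$ be any closed proper convex function on $\R^n$ of size at most $\exp(k^{1/7})$. Let $A\in\R^{m\times n}$ be an independent standard Gaussian matrix with $m\le cn/\alpha^2$. Then with probability $1-o(1)$ there is a $y$ with
\[
Ay=Ay_\star,\qquad \Phi(y)\le\Phi(y_\star),\qquad \|y-y_\star\|\ge c/\alpha .
\]
\end{thm}

To go beyond semidefinite programs we need a complexity assumption.

\begin{assumption}[Continuous LWE]\label{as:lwe}
Let $b$ be uniform on $\mathcal S^{s-1}$, and let $a_j\sim\mathcal N(0,I_s)$ and $\zeta_j\sim\mathcal N(0,1/100)$ be independent. No polynomial-time algorithm distinguishes, with constant advantage, polynomially many samples $(a_j,t_j)$ with $t_j=\sqrt s\ip{a_j}b+\zeta_j\bmod1$ from samples in which the $t_j$ are independent and uniform.
\end{assumption}

Bruna, Regev, Song and Tang \cite{BRST} proved that this holds unless worst-case lattice problems can be approximated within polynomial factors in quantum polynomial time. As is customary, we suppress the discretization of real inputs.

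A map $\mathcal D$ on symmetric matrices is \emph{monotone} if $\ip{\mathcal D(M)-\mathcal D(M')}{M-M'}\ge0$ for all $M,M'$. Adding two optimality inequalities shows that every selection of minimizers in \eqref{eq:est} is monotone.

\begin{thm}[Monotone estimators]\label{thm:lwe}
Grant Assumptions~\ref{as:G} and \ref{as:lwe}, and fix $0<\epsilon\le1$. In either model, let the widths and noise parameters be efficiently computable and polynomially bounded in $k$, with $\theta\ge k^\epsilon$. Let $\mathcal D_G$ be monotone maps such that $\mathcal D_G(M)$ can be computed from the weights and $M$ in polynomial time, to within $k^{-\epsilon}$. Then it is not the case that, for all large $k$,
\[
\PP\big(\|\mathcal D_G(M)-y_\star y_\star^\T\|_F\le k^{-\epsilon}\big)\ge2/3 .
\]
This probability is over $G$, $x_\star$ and the noise.
\end{thm}

\subsection{Proofs outline and techniques}

The unconditional results use one deterministic property of the network. Let $g\sim\mathcal N(0,I_n)$. We call a random vector $h\in\R^n$ \emph{$D$-quiet} if
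\[
\E P(h)\le2\,(\E P(g)^2)^{1/2}\qquad\text{for all polynomials $P$ of degree at most $D$.}
\]
Let $e=n^{-1/2}(1,\dots,1)$.

\begin{definition}[Quiet Planting Condition]
The network $G$ satisfies the \textbf{QPC} if there are a measurable map $\xi:\mathcal S^{k-1}\to[-1,1]^n$ and a set $\mathcal X\subset\mathcal S^{k-1}$ of measure $1-o(1)$ with the following properties.
\begin{enumerate}
\item[(i)] For $x\in\mathcal X$, the vectors $y=G(x)$ and $\xi=\xi(x)$ satisfy
\[
\|y\|^2\le1.1,\quad \ip ey\ge\tfrac12,\quad \ip\xi y\ge\frac{c\sqrt n}\alpha,\quad \|\xi\|\le\frac{C\sqrt n}{\alpha^{1/4}},\quad|\ip\xi e|\le n^{1/4}.
\]
\item[(ii)] Draw $x$ uniformly. Given $x$, draw $h_1,\dots,h_n$ independently, where $h_j$ has density $t\mapsto1+\xi_j(x)\operatorname{sign}(t)$ with respect to $\mathcal N(0,1)$. Then $h$ is $k^{2/3}$-quiet.
\end{enumerate}
\end{definition}

Since $\E[h\mid x]=\sqrt{2/\pi}\,\xi(x)$, the vector $h$ is strongly correlated with $G(x)$, although its low moments look Gaussian. We build $\xi$ from an oscillation placed at the kink of each output neuron. The rate $\alpha^{-3/4}$ is the cosine of the angle between $\xi(x)$ and $G(x)$.

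A small semidefinite program has essentially no larger value when part of its Gaussian noise is replaced by a quiet vector. When $\theta$ is large, $\hat X$ is nearly optimal for the pure noise objective. If $\hat X$ is also accurate, it is correlated with $\xi(x_\star)$, and inserting $h$ into the noise raises its objective value. The replacement also destroys some correlation between $\hat X$ and the original noise. We keep this loss small by replacing only a small fraction of one row in the Wigner model, and only one sample in the Wishart model.

\section{A projection method with the optimal convex rate}

Let $\ell=\lfloor\alpha/16\rfloor$. Let $\mathcal U\subset\R^n$ be the span of the Hermite coefficients of $G$ of degree at most $\ell$, with $\mathcal U=\{0\}$ if $\ell=0$. Define $\hat X$ as the Frobenius projection of $M$ onto the cone
\[
\{X\succeq0:\operatorname{range}X\subset\mathcal U\}.
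\]
This is a program \eqref{eq:est} of size $O(n^2)$.

\begin{prop}\label{prop:upper}
Let Assumption~\ref{as:G} hold. Suppose that $\nu\le n^{1/4}$ in the Wigner model, or that $\sigma\le1$ and $N\ge\sqrt n$ in the Wishart model. With probability $1-o(1)$ over $G$, this estimator satisfies $\E\|\hat X-y_\star y_\star^\T\|_F\le C\alpha^{-3/4}$.
\end{prop}

Hence, throughout the range $C\alpha^2\le\theta\le n^{1/4}$ (with $\sigma=1$ in the Wishart model),
\[
\inf_{\Phi\text{ of size}\le\exp(k^{1/7})}\E\|\hat X-y_\star y_\star^\T\|_F\ \asymp\ \Big(\frac{\log k}{\log n}\Big)^{3/4}.
\]
Up to constants, the best semidefinite use of the network is to replace its range by a linear subspace.

\appendix
\section{Lower bounds under deterministic conditions}

\begin{thm}\label{thm:det}
Let $k,n,N$ and $x_\star$ be as in Assumption~\ref{as:G}. The conclusions of Theorems~\ref{thm:main} and \ref{thm:cs} hold for every $G$ that satisfies the QPC.
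\end{thm}

We prove Theorem~\ref{thm:det} in this appendix. Appendix~\ref{app:rand} verifies the QPC for Gaussian networks and proves Proposition~\ref{prop:upper} and Theorem~\ref{thm:lwe}.

\subsection{Notation}

For functions on Gaussian space, $\|\cdot\|_q$ is the $L^q$ norm and $T_z$ multiplies the Hermite component of degree $j$ by $z^j$. For $0\le\rho\le1$ we have $T_\rho f(x)=\E f(\rho x+\sqrt{1-\rho^2}\,g)$. The orthonormal Hermite polynomials are $\mathsf h_j$, or $\mathsf h_\beta$ in several variables. Operators act on matrix functions entrywise. We use two classical facts:
\begin{itemize}
\item Nelson's inequality, $\|T_\rho f\|_4\le\|f\|_2$ for $0\le\rho\le1/\sqrt3$;
\item complex hypercontractivity \cite{Epp}, $\|T_zf\|_8\le\|f\|_8$ whenever $6|\operatorname{Im}z|\le\sqrt7\,(1-|z|^2)$.
\end{itemize}

\subsection{Preliminaries}

The following comparison is proved in Section~\ref{sec:supp}.

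\begin{prop}\label{prop:transfer}
Let $K\ne\emptyset$ have a lift of size $R$, and let $n\ge2$. Let $F(g,z)=f(z)+Q(g,z)$, where $f$ and $Q$ are affine in $z$ and $f$ is bounded above on $K$. Suppose that $Q$ is a polynomial of degree at most two in $g\in\R^n$, with $|Q(g,z)|\le10(1+\|g\|^2)$ for $z\in K$. Put
\[
V(g)=\sup_{z\in K}F(g,z),\qquad \bar F(\cdot,z)=T_{1/2}F(\cdot,z).
\]
If $h$ is $D$-quiet with $D\ge C\log^4(Rn)$, then
\[
\E\Big(\sup_{z\in K}\bar F(h,z)-\E V(g)\Big)_+^2\le C\,(1+\Var V(g)).
\]
\end{prop}

All sets used below have lifts of size at most $\exp(k^{1/7})+3n^2$. For them $\log^4(Rn)=O(k^{4/7})$, so the proposition applies to the vector $h$ of the QPC.

\subsection{Proof of Theorem~\ref{thm:det}}

Write $y=y_\star$ and $\xi=\xi(x_\star)$. Draw $h$ given $x_\star$ as in the QPC, independently of the noise.

For the spiked models we may assume $\theta\ge1$. Let $\delta=c_0\alpha^{-3/4}$ for a small constant $c_0$. Let $\mathcal E$ be the event that $x_\star\in\mathcal X$ and some minimizer lies within $\delta$ of $yy^\T$. On $\mathcal E$, let $\hat X$ be the minimizer closest to $yy^\T$. It suffices to bound $\PP(\mathcal E)$. Define
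\[
K=\{(X,t):X\succeq0,\ \|X\|_F\le2,\ t\ge\Phi(X)\},\qquad \psi(B)=\sup_{(X,t)\in K}\ip BX-t .
\]
If $K$ is empty, so is $\mathcal E$. Otherwise $\psi$ is finite and $2$-Lipschitz.

Let $M_0$ be the matrix $M$ formed from the same noise and the spike $0$. On $\mathcal E$, the point $\hat z=(\hat X,\Phi(\hat X))$ lies in $K$ and attains $\psi(M)$. Therefore
\begin{equation}\label{eq:near}
\ip{M_0}{\hat X}-\Phi(\hat X)\ge\psi(M_0)-4\|M-M_0\|_F .
\end{equation}
If $c_0$ is small enough, part (i) of the QPC also gives, on $\mathcal E$,
\begin{equation}\label{eq:corr}
\xi^\T\hat Xe\ge\ip\xi y\ip ye-\delta\|\xi\|\ge c\sqrt n/\alpha .
\end{equation}

\medskip\noindent\textbf{Wigner model.} The map
\begin{equation}\label{eq:J}
Jg=\frac{ge^\T+eg^\T}{\sqrt2}-(\sqrt2-1)\ip ge\,ee^\T
\end{equation}
is an isometry from $\R^n$ into the symmetric matrices. The matrix $\sqrt{n/2}\,\mathcal H$ is a standard Gaussian vector in the space of symmetric matrices. Hence $M_0=\lambda(Jg+H')$, where $\lambda=\nu\sqrt{2/n}$ and $g\sim\mathcal N(0,I_n)$ is independent of $H'$. Put $\tau=\nu^{-1/2}$ and write $g=\sqrt{1-\tau^2}\,g_0+\tau g_1$ with $g_0,g_1$ independent and standard.

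Condition on $(H',g_0)$, and view
\[
F(g_1,(X,t))=\frac{\ip{M_0}X-t}{\lambda\tau}
\]
as a function of $g_1$. It has the form in Proposition~\ref{prop:transfer}, with $Q=\ip{Jg_1}X$. The function $V=\psi(M_0)/(\lambda\tau)$ is $2$-Lipschitz in $g_1$, so its variance is at most $4$ by the Gaussian Poincar\'e inequality. Thus
\begin{equation}\label{eq:U}
U=\Big(\sup_{z\in K}\bar F(h,z)-\E_{g_1}V\Big)_++|V(g_1)-\E_{g_1}V|
\end{equation}
satisfies $\E U\le C$. By \eqref{eq:near} and $\|M-M_0\|_F\le1.1$, on $\mathcal E$ we have
\[
\ip{J(h/2-g_1)}{\hat X}=\bar F(h,\hat z)-F(g_1,\hat z)\le U+\frac5{\lambda\tau}.
\]

Both $\mathcal E$ and $\hat X$ are functions of $(x_\star,g,H')$. Given these variables, $h$ has mean $\sqrt{2/\pi}\,\xi$ and $g_1$ has mean $\tau g$. By \eqref{eq:corr} and $|\ip\xi e|\le n^{1/4}$, we have $\ip{J\xi}{\hat X}\ge c\sqrt n/\alpha$ on $\mathcal E$. Also $\ip{Jg}{\hat X}\le2\|g\|$. Multiplying by $\mathbf 1_{\mathcal E}$ and taking expectations gives
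\[
\frac{c\sqrt n}\alpha\,\PP(\mathcal E)\le2\tau\sqrt n+C+\frac{5\sqrt n}{\nu\tau}.
\]
Therefore $\PP(\mathcal E)\le C\alpha\nu^{-1/2}+o(1)$.

\medskip\noindent\textbf{Wishart model.} Let $g_1,\dots,g_N$ be the rows of $Z$. Then $M_0=\sigma^2(Z^\T Z/N-I)$ and
\[
M-M_0=\frac{\|u\|^2}Nyy^\T+\frac\sigma N\big(yu^\T Z+Z^\T uy^\T\big),\qquad \E\big[\|M-M_0\|_F\mathbf 1_{\mathcal E}\big]\le C\theta .
\]
Fix $i$ and condition on the other rows. Apply Proposition~\ref{prop:transfer} to
\[
F(g_i,(X,t))=N\sigma^{-2}(\ip{M_0}X-t),
\]
for which $Q=g_i^\T Xg_i$. Now $\|\nabla V\|\le4\|g_i\|$, so $\Var V\le16n$. The variable $U_i$ defined as in \eqref{eq:U} satisfies $\E U_i\le C\sqrt n$. Since $N\sigma^{-2}=n\theta^{-2}$, inequality \eqref{eq:near} gives, on $\mathcal E$,
\[
\tfrac14h^\T\hat Xh+\tfrac34\Tr\hat X-g_i^\T\hat Xg_i\le U_i+4n\theta^{-2}\|M-M_0\|_F .
\]

Drop the nonnegative trace and average over $i$. The average of $g_i^\T\hat Xg_i$ is at most $2\|Z^\T Z/N\|_F$, and $\E\|Z^\T Z/N\|_F^2=n+n(n+1)/N$. Since $\hat X\succeq0$, Jensen's inequality, Cauchy--Schwarz and \eqref{eq:corr} give, on $\mathcal E$,
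\[
\E[h^\T\hat Xh\mid x_\star,u,Z]\ge\frac2\pi\,\xi^\T\hat X\xi\ge\frac2\pi\,\frac{(\xi^\T\hat Xe)^2}{e^\T\hat Xe}\ge\frac{cn}{\alpha^2}.
\]
Taking expectations on $\mathcal E$ yields
\[
\PP(\mathcal E)\le C\alpha^2(n^{-1/2}+N^{-1/2}+\theta^{-1}).
\]
The first two terms are $o(1)$ because $\alpha^2\le k^{1/4}$. The claim follows from $\min(1,t^2)\le t$ for $t\ge0$.

\medskip\noindent\textbf{Compressed sensing.} Let $K_t=\{y':\|y'\|\le2,\ \Phi(y')\le t\}$. When $K_t\neq\emptyset$, let $w(t)=\E\max_{y'\in K_t}\ip g{y'}$. By the QPC there is $\eta=c\sqrt n/\alpha$ such that $\E[\ip{h/2}y\mid x_\star]\ge2\eta$ on $\mathcal X$.

Suppose $w(t)\le\eta$. Proposition~\ref{prop:transfer} with $F(g,y')=\ip g{y'}$, followed by Jensen's inequality given $x_\star$, shows that
\[
\eta^2\,\PP(x_\star\in\mathcal X,\ \Phi(y)\le t)\le C .
\]
These events increase with $t$. Their union over all $t$ with $w(t)\le\eta$ therefore has probability at most $C/\eta^2=o(1)$. The conclusion is trivial when $\Phi(y)=\infty$. We may thus assume that $x_\star\in\mathcal X$ and $w(\Phi(y))>\eta$.

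The set $\mathcal C=K_{\Phi(y)}-y$ is compact and convex, and lies in the ball of radius $4$. Append an independent Gaussian row $g$ to $A$ to form $\tilde A$. Gordon's min-max inequality \cite{Gor} gives
\[
\E\min_{\|a\|=1}\max_{v\in\mathcal C}\ip a{\tilde Av}\ge\E\max_{v\in\mathcal C}\ip gv-4\sqrt{m+1}\ge\tfrac34\eta ,
\]
provided $m\le cn/\alpha^2$ with $c$ small. The min-max is $4$-Lipschitz in $\tilde A$, so it is at least $\eta/2$ with probability $1-o(1)$. In that case the convex set $\tilde A\mathcal C$ contains the centered ball of radius $\eta/2$. Hence some $v\in\mathcal C$ has $Av=0$ and $\ip gv=\eta/2$. As $\|g\|\le2\sqrt n$ with probability $1-o(1)$, we get $\|v\|\ge c/\alpha$. The point $y+v$ is as required. \qed

\subsection{Supplementary proofs}\label{sec:supp}

\begin{lemma}\label{lem:psd}
Let $A$ be a measurable $r\times r$ symmetric matrix function on $\R^n$ with $0\preceq A\preceq I$, and let $L\ge1$ be an integer. There is a matrix polynomial $S$ of degree at most $CL^4$, positive semidefinite at every point, such that each entry of $T_{1/2}A-S$ has $L^4$ norm at most $5r4^{-L}$.
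\end{lemma}

\begin{proof}
Put $\rho=2^{-1/L}$ and $T=T_\rho$. We first approximate $Tf$ for a scalar function with $|f|\le1$, using a conformal map as in \cite{EI}.

For $|w|<1$ let $z(w)=\tanh(\frac13\operatorname{artanh}w)$. If $z=\tanh(a+ib)$, then $2\operatorname{Im}z/(1-|z|^2)=\tan2b$. Here $|b|<\pi/12$, and $\tan(\pi/6)<\sqrt7/3$. Thus $T_{z(w)}$ is a contraction on $L^8$. By Cauchy's estimate and the density of polynomials,
\[
T_{z(w)}f=\sum_{j\ge0}w^jf_j,\qquad\|f_j\|_8\le1 .
\]
Since $z(0)=0$, each $f_j$ is a real polynomial of degree at most $j$. The solution of $z(w)=\rho$ satisfies $\frac{1-w}{1+w}=(\frac{1-\rho}{1+\rho})^3$, so $1-w\ge cL^{-3}$. Truncating the series at degree $CL^4$ therefore approximates $Tf$ to within $4^{-L}$ in $L^8$.

Now set $A_0=A$, $B_j=TA_j$ and $A_{j+1}=4(B_j-B_j^2)$. By induction, all these matrices lie between $0$ and $I$. Iterating $TA_j=B_j^2+\frac14A_{j+1}$ gives
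\[
T_{1/2}A=\sum_{j<L}4^{-j}\,T^{L-1-j}(B_j^2)+4^{-L}A_L .
\]
Approximate each $B_j$ entrywise, as above, by a symmetric matrix polynomial $P_j$. Define
\[
S=\sum_{j<L}4^{-j}T^{L-1-j}(P_j^2).
\]
The operator $T$ preserves positive semidefiniteness, does not raise degrees, and contracts $L^4$. By H\"older's inequality, each entry of $B_j^2-P_j^2$ has $L^4$ norm at most $3r4^{-L}$. Summing the errors proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
Normalize so that $\sup_Kf=0$. Then $|V(g)|\le10(1+\|g\|^2)$, and $V$ is continuous. If $f(z)<-n^2$, then
\[
\bar F(h,z)-\E V\le C(n+\|h\|^2)-n^2\le C^2(n+\|h\|^2)^2/n^2 .
\]
By quietness, the right side has second moment $O(1)$. By monotone convergence, it remains to bound the maximum over an arbitrary finite set $\mathcal Z\subset K\cap\{f\ge-n^2\}$.

\medskip\noindent\textbf{Factorization.} This step follows \cite{GPT,BDP}. Restrict the lift to the smallest face of the semidefinite cone that contains its feasible set, so that it is strictly feasible. By strong duality, an affine function that is nonnegative on $K$ equals $\Tr(A'U)+a$ on the feasible matrices $U$, for some $A'\succeq0$ and $a\ge0$. Apply this to $V(g)-F(g,\cdot)$. We obtain
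\[
V(g)-F(g,z)=\Tr(A(g)B_z)
\]
with positive semidefinite factors of size $r\le R+1$.

Partition the ball $\|g\|\le nR$ into finitely many small cells. Use a single value of $A$ on each cell, and put $A=0$ outside the ball. For a fine enough partition, and all $z\in\mathcal Z$,
\begin{equation}\label{eq:fact}
V-F(\cdot,z)=\Tr(AB_z)+E_z,\qquad\|E_z\|_2\le Ce^{-cn^2R^2},\qquad\Tr(AB_z)\le\Delta:=Cn^2R^2 .
\end{equation}

Compress all factors to the range of $\sum_zB_z$. Let $\bar B$ maximize the determinant on the convex hull of the $B_z$. Apply a congruence that makes $\bar B=I$, and the inverse congruence to $A$. First-order optimality of $\bar B$ gives $\Tr B_z\le r$. Moreover $\Tr A=\Tr(A\bar B)\le\Delta$.

\medskip\noindent\textbf{Passing to $h$.} Write $T=T_{1/2}$. Apply Lemma~\ref{lem:psd} to $A/\Delta$ with $L=\lceil C\log(Rn)\rceil$. This gives an everywhere positive semidefinite polynomial $S$ of degree at most $D'=\lceil C\log^4(Rn)\rceil$, with $\big\|\|TA-S\|_F\big\|_4\le1/r$.

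Let $\Pi$ be the orthogonal projection onto degree at most $D'$. By Nelson's inequality, $(I-\Pi)T$ has norm at most $(\sqrt3/2)^{D'}$ from $L^2$ to $L^4$. Hence $\Lambda=\Pi TA$ satisfies $\big\|\|\Lambda-S\|_F\big\|_4\le2/r$.

Apply $\Pi T$ to \eqref{eq:fact}, evaluate at $h$, and use $\Tr(S(h)B_z)\ge0$. With $H^2=\sum_{|\beta|\le D'}\mathsf h_\beta^2$, we obtain
\[
\max_{z\in\mathcal Z}\bar F(h,z)-\E V\le|\Pi T(V-\E V)(h)|+r\|\Lambda(h)-S(h)\|_F+Ce^{-cn^2R^2}H(h).
\]
The square of each term on the right is a polynomial of degree at most $2D'\le D$. By quietness, the second moment of each term is at most twice its squared Gaussian $L^4$ norm. For the first term this is at most $2\Var V$, by Nelson's inequality. For the second it is at most $8$. For the third it is $O(1)$, since $\|H\|_4^2\le(3n+3)^{D'}$.
\end{proof}

\section{Proofs for the random generative model}\label{app:rand}

Let $G_i$ denote the first $i$ layers of $G$, with $G_0(x)=x$. Let $\kappa_i$ be the $i$-fold iterate of
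\[
\kappa(q)=\frac{\sqrt{1-q^2}+(\pi-\arccos q)\,q}\pi .
\]
The function $\kappa$ is $1$-Lipschitz and maps $[0,1)$ into $[1/\pi,1)$. Since $\kappa'(q)=1-\arccos(q)/\pi$,
\begin{equation}\label{eq:kappa}
\kappa_i(1-t)=1-t+O(t^{3/2})\qquad(i\le d).
\end{equation}
The next lemma is standard; see \cite{DFS}.

\begin{lemma}\label{lem:kernel}
For unit vectors $x,x'$ and $i\le d$, the deviation $|\ip{G_i(x)}{G_i(x')}-\kappa_i(\ip x{x'})|$ exceeds $t\in(0,1]$ with probability at most $Ce^{-ckt^2}$. Its expectation is at most $Ck^{-1/2}$.
\end{lemma}

\begin{proof}
Condition on inputs $v,v'$ to a layer, with norms in $[1/2,2]$. The inner product of the outputs is an average of at least $k$ i.i.d.\ subexponential variables. Its mean $\|v\|\|v'\|\kappa(\cos\angle(v,v'))$ is a Lipschitz function of the Gram matrix of $v,v'$. Bernstein's inequality and induction over the layers give the tail bound. The expectation bound follows from it and from $\E\|G_i(x)\|^4=\prod_{j\le i}(1+5/n_j)\le C$.
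\end{proof}

Below we write $v(x)=G_{d-1}(x)/\|G_{d-1}(x)\|$, with the convention $0/0=0$. The rows of $\sqrt{n/2}\,W_d$ are independent standard Gaussian vectors $w_1,\dots,w_n$.

\subsection{Gaussian networks satisfy the QPC}

\begin{lemma}\label{lem:bump}
For every integer $p\ge2$ and every $|t|\le1$ there is a function $\varphi_t:\R\to[-1,1]$, jointly continuous in $t$ and its argument, such that for $b\sim\mathcal N(0,1)$,
\[
\E\varphi_t(b)b^i=0\quad(0\le i<p),\qquad\E\varphi_t(b)^2\le Cp^{-1/2},\qquad\E\varphi_t(b)\relu(b-t)\ge c/p .
\]
\end{lemma}

\begin{proof}
Let $r_j=\E\relu(b)\mathsf h_j(b)$. Integrating by parts twice gives $r_j=0$ for odd $j\ge3$, and
\[
r_j^2=\frac{((j-3)!!)^2}{2\pi\,j!}\asymp j^{-5/2}\qquad\text{for even }j\ge2 .
\]
Put $\chi=\sum_{j=p}^{2p}r_j\mathsf h_j$. Then $\E\chi(b)^2=\E\chi(b)\relu(b)\asymp p^{-3/2}$.

Let $\omega_t(b)=2\exp(b^2/2-2(b-t)^2)$ be the density of $\mathcal N(t,1/4)$ with respect to $\mathcal N(0,1)$. Define
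\[
\varphi_t(b)=c_1\sqrt p\;\omega_t(b)\,\chi(s),\qquad s=2(b-t).
\]
The classical bounds on Hermite functions \cite{AW} state that $|\mathsf h_j(s)|e^{-s^2/4}$ is at most $C$ for all $s$, and at most $Cj^{-1/4}$ for $|s|\le\sqrt j$. Also $\omega_t(b)e^{s^2/4}\le Ce^{-s^2/16}$. Together these give $|\omega_t(b)\mathsf h_j(s)|\le Cj^{-1/4}$ everywhere. Hence $|\omega_t\chi|\le Cp^{-1/2}$, and $|\varphi_t|\le1$ for small $c_1$.

By change of measure, $\E\varphi_t(b)f(b)=c_1\sqrt p\,\E\chi(b)f(t+b/2)$. This gives the first and third claims. The second follows in the same way, using $\omega_t\le C$.
\end{proof}

Together with Theorem~\ref{thm:det}, the next proposition proves Theorems~\ref{thm:main} and \ref{thm:cs}.

\begin{prop}
Under Assumption~\ref{as:G}, the network satisfies the QPC with probability $1-o(1)$.
\end{prop}

\begin{proof}
Let $x,x'$ be independent and uniform on the sphere. Put $\varepsilon=k^{-1/12}$, $q=\kappa_{d-1}(0)$ and $p=\lceil26\alpha\rceil$. Call an event \emph{overwhelming} if its probability over $x$, $x'$ and the first $d-1$ layers is at least $1-C\exp(-ck^{5/6})$.

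\medskip\noindent\textbf{Removing the common direction.} For $d\ge2$, the vectors $v(x)$ and $v(x')$ have a constant correlation $q$, which we first remove. By Lemma~\ref{lem:kernel} and concentration on the sphere, $\ip{v(x)}{v(x')}=q+O(\varepsilon)$ overwhelmingly. This inner product is bounded. By Markov's inequality, the same estimate therefore holds overwhelmingly for its averages over $x'$ and over $(x,x')$. With $\bar v=\E_xv(x)$, this reads
\[
\ip{v(x)}{\bar v}=q+O(\varepsilon),\qquad\|\bar v\|^2=q+O(\varepsilon).
\]
Let $v_*=\bar v/\|\bar v\|$, which is $0$ when $d=1$. Write
\[
v(x)=a(x)v_*+b(x)v^\perp(x),
\]
where $a(x)=\ip{v(x)}{v_*}$, $b(x)\ge0$, and $v^\perp(x)$ is a unit vector orthogonal to $v_*$. Overwhelmingly,
\begin{equation}\label{eq:perp}
a(x)=\sqrt q+O(\varepsilon),\qquad b(x)=\sqrt{1-q}+O(\varepsilon),\qquad|\ip{v^\perp(x)}{v^\perp(x')}|\le C\varepsilon .
\end{equation}

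Let $t_j=-a(x)\ip{w_j}{v_*}/b(x)$ be the position of the kink of neuron $j$. Then
\[
G(x)_j=\sqrt{2/n}\,\|G_{d-1}(x)\|\,b(x)\,\relu\big(\ip{w_j}{v^\perp(x)}-t_j\big).
\]
Define
\[
\xi_j(x)=\varphi_{t_j}\big(\ip{w_j}{v^\perp(x)}\big)\mathbf 1\{|t_j|\le1\},
\]
and put $\xi(x)=0$ if $b(x)=0$.

\medskip\noindent\textbf{Property (i).} Condition on $x$ and the first $d-1$ layers. We may assume that the first two estimates in \eqref{eq:perp} hold and that $\|G_{d-1}(x)\|=1+o(1)$. Then $t_j$ is independent of $\ip{w_j}{v^\perp(x)}$, and $\PP(|t_j|\le1)\ge c$.

Each of $\|y\|^2$, $\ip ey$, $\ip\xi y/\sqrt n$, $\|\xi\|^2/n$ and $\ip\xi e/\sqrt n$ is an average of $n$ i.i.d.\ terms of bounded variance. By Lemma~\ref{lem:bump}, their means are, in order,
\[
1+o(1),\qquad\pi^{-1/2}+o(1),\qquad\text{at least }c/p,\qquad\text{at most }Cp^{-1/2},\qquad0 .
\]
As $p=O(\log n)$, Chebyshev's inequality gives all the bounds in (i) with probability $1-o(1)$ over $(G,x)$. Markov's inequality then provides the set $\mathcal X$.

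\medskip\noindent\textbf{Property (ii).} The density of $h$ with respect to $\mathcal N(0,I_n)$ is
\[
\sum_{I\subset[n]}\mu_I\prod_{j\in I}\operatorname{sign}(g_j),\qquad\mu_I=\E_x\prod_{j\in I}\xi_j(x).
\]
The products of signs are orthonormal. The one indexed by $I$ is orthogonal to every polynomial of degree less than $|I|$. It therefore suffices to show that $\sum_{1\le|I|\le D}\mu_I^2\le3$ for $D=k^{2/3}$.

The rows $w_j$ are independent, so $\E\mu_I^2=\E\Gamma^{|I|}$, where $\Gamma=\E_{w_1}\xi_1(x)\xi_1(x')$ and $|\Gamma|\le1$. Given $\ip{w_1}{v_*}$, the two factors in $\Gamma$ are bounded by $1$, and their Hermite expansions contain no degree below $p$. By \eqref{eq:perp}, overwhelmingly,
\[
|\Gamma|\le|\ip{v^\perp(x)}{v^\perp(x')}|^p\le k^{-p/13}\le n^{-2}.
\]
Since $D\log n\le k^{19/24}=o(k^{5/6})$, it follows that
\[
\E\sum_{1\le|I|\le D}\mu_I^2\le\sum_{j\ge1}n^{-j}+C(n+1)^D\exp(-ck^{5/6})=o(1).
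\]
Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

By Lemma~\ref{lem:kernel}, $\E_x\|G(x)\|^2\le2$ with probability $1-o(1)$. This settles the case $\ell=0$, in which $\alpha<16$ and $\hat X=0$.

Let $\ell\ge1$, so that $\dim\mathcal U\le(k+1)^\ell\le n^{1/8}$. Let $P$ be the orthogonal projection onto $\mathcal U$. Let $a_j$ be the squared $L^2$ norm of the degree $j$ Hermite component of $G/\sqrt k$. By homogeneity of $G$,
\[
\E\|y_\star-Py_\star\|^2\le\sum_{j>\ell}a_j .
\]
For $\rho$-correlated standard Gaussian vectors $g,g'\in\R^k$, put
\[
\mathcal K(\rho)=\sum_ja_j\rho^j=\frac1k\,\E\ip{G(g)}{G(g')}.
\]
Lemma~\ref{lem:kernel}, together with the concentration of the norms of $g,g'$ and of the cosine of their angle, gives $\E_G|\mathcal K(\rho)-\kappa_d(\rho)|\le Ck^{-1/2}$ for each $\rho\in[0,1]$. Take $\rho=e^{-1/\ell}$. By \eqref{eq:kappa}, with probability $1-o(1)$,
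\[
c\sum_{j>\ell}a_j\le\sum_ja_j(1-\rho^j)^2=\mathcal K(1)-2\mathcal K(\rho)+\mathcal K(\rho^2)\le C\ell^{-3/2}+k^{-1/4}\le C\alpha^{-3/2}.
\]

The projection onto the cone is nonexpansive, depends only on $PMP$, and fixes $Py_\star y_\star^\T P$. Hence
\[
\|\hat X-y_\star y_\star^\T\|_F\le\|P(M-y_\star y_\star^\T)P\|_F+2\|y_\star\|\,\|y_\star-Py_\star\| .
\]
The second term has mean at most $C\alpha^{-3/4}$. The first has mean at most $C\nu n^{1/8}/\sqrt n$ in the Wigner model, and at most $Cn^{1/8}/\sqrt N$ in the Wishart model. Both are at most $Cn^{-1/8}\le C\alpha^{-3/4}$. \qed

\subsection{Proof of Theorem~\ref{thm:lwe}}

Suppose that such maps $\mathcal D_G$ exist. We use them to decide whether $n$ samples $(a_j,t_j)$ in dimension $s$ are \emph{planted}, meaning that they depend on a secret $b$ as in Assumption~\ref{as:lwe}, or \emph{null}. Put $k=\lceil s^{25/\epsilon}\rceil$, $\delta=k^{-\epsilon}$ and $r=s^{-2}$. All estimates below hold with probability $1-o(1)$.

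\medskip\noindent\textbf{A local chart.} Sample the first $d-1$ layers, a uniform point $x_0\in\mathcal S^{k-1}$, and a uniform isometry $E:\R^s\to x_0^\perp$. For a unit vector $b'\in\R^s$ put
\[
x(b')=\cos r\;x_0+\sin r\;Eb',\qquad f(b')=\frac{v(x(b'))-\cos r\;v(x_0)}{\sin r}.
\]
Let $e_1,\dots,e_s$ be the coordinate vectors, and let $x_1=x(b)$. The reduction does not know $x_1$.

By Lemma~\ref{lem:kernel} and \eqref{eq:kappa}, the map $v$ preserves the inner products among $x_0,x_1,x(e_1),\dots,x(e_s)$ up to $O(r^3+k^{-1/3})=O(r^3)$. Hence the Gram matrix of $v(x_0),f(b),f(e_1),\dots,f(e_s)$ is entrywise within $O(r)$ of that of $x_0,Eb,Ee_1,\dots,Ee_s$.

Let the columns of $B$ be the projections of the $f(e_i)$ onto $v(x_0)^\perp$. Then $B^\T B=I+O(sr)$ in operator norm, and $\|f(b)-Bb\|^2=O(sr)$. The isometry $\tilde E=B(B^\T B)^{-1/2}$ can be computed without $b$, and $\|\tilde E-B\|=O(sr)$. So the unit vector $\tilde v=\cos r\;v(x_0)+\sin r\;\tilde Eb$ satisfies
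\begin{equation}\label{eq:chart}
\|v(x_1)-\tilde v\|^2=O(sr^3).
\end{equation}

\medskip\noindent\textbf{The last layer and the noise.} Set $w_j=\tilde Ea_j+(I-\tilde E\tilde E^\T)w_j'$ with fresh standard Gaussian vectors $w_j'$. In both cases $G$ has the law in Assumption~\ref{as:G} and is independent of $(x_0,x_1)$. Each of $x_0$ and $x_1$ is uniform on the sphere.

Let $g_j$ be the absolute value of a fresh standard Gaussian, multiplied by a random sign with conditional mean
\[
-\cos\big(2\pi(t_j+\sqrt s\,\cot r\,\ip{w_j}{v(x_0)})\big).
\]
In the null case, $g$ is standard Gaussian and independent of $(G,x_0)$.

In the planted case, averaging over $\zeta_j$ shows that $g_j$ has conditional mean $-c\cos(\Omega\ip{w_j}{\tilde v})$, where $\Omega=2\pi\sqrt s/\sin r$. Let $\varrho=\ip{\tilde v}{v(x_1)}$. By \eqref{eq:chart}, $\Omega^2(1-\varrho^2)=O(1)$. With $z=\ip{w_j}{v(x_1)}\sim\mathcal N(0,1)$, we get
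\[
\E\,g_j\relu(z)=-c\,e^{-\Omega^2(1-\varrho^2)/2}\,\E\cos(\Omega\varrho z)\relu(z)\ge c\,\Omega^{-2}.
\]
The last step uses $\E\cos(\omega z)\relu(z)=-(1+o(1))/(\sqrt{2\pi}\,\omega^2)$ as $\omega\to\infty$, which follows by integrating by parts twice.

Given only $\ip{w_j}{v(x_0)}$, the variable $\ip{a_j}b$ is still standard Gaussian. So the corresponding conditional mean of $g_j$ is at most $e^{-2\pi^2s}$ in absolute value. With $\eta=cs^{-5}\ge ck^{-\epsilon/5}$, Chebyshev's inequality gives
\begin{equation}\label{eq:plant}
\ip g{G(x_1)}\ge\eta\sqrt n,\qquad|\ip g{G(x_0)}|\le n^{1/4},\qquad|\ip ge|\le n^{1/4},\qquad\|g\|\le2\sqrt n .
\end{equation}

\medskip\noindent\textbf{The test.} Form an instance $M^{(0)}$ with spike $y_0=G(x_0)$. In the Wigner model, use $g$ as the component of the standardized noise along the isometry $J$ of \eqref{eq:J}. In the Wishart model, use $g$ as the first row of $Z$. Sample all other noise afresh. Accept if the computed value of $\mathcal D_G(M^{(0)})$ is within $2\delta$ of $y_0y_0^\T$. In the null case $M^{(0)}$ is a genuine instance, so the test accepts with probability at least $2/3$.

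In the planted case, consider for the analysis a second instance $M^{(1)}$. It has spike $y_1=G(x_1)$, a fresh Gaussian vector $g'$ in place of $g$, and the same remaining noise. It is a genuine instance, so $\mathcal D_G$ has error at most $\delta$ on it with probability at least $2/3$. If this happens and the test accepts, monotonicity gives
\begin{equation}\label{eq:mono}
\ip{y_1y_1^\T-y_0y_0^\T}{M^{(0)}-M^{(1)}}\le4\delta\,\|M^{(0)}-M^{(1)}\|_F .
\end{equation}
We show that \eqref{eq:mono} fails with probability $1-o(1)$. We use \eqref{eq:plant}, the bounds $\|y_i\|^2\le1.1$ and $\ip e{y_1}\ge1/2$, and the fact that the inner products of $g'$ with $e,y_0,y_1$ are at most $n^{1/4}$ in absolute value.
\begin{itemize}
\item In the \textbf{Wigner model}, $M^{(0)}-M^{(1)}=\nu\sqrt{2/n}\,J(g-g')+O(1)$ in Frobenius norm. The left side of \eqref{eq:mono} is at least $c\eta\theta-C$, and the right side is at most $C\delta\theta$.
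\item In the \textbf{Wishart model}, $M^{(0)}-M^{(1)}=\frac{\sigma^2}N(gg^\T-g'g'^\T)+O(\theta)$. The left side is at least $c\eta^2\theta^2-C\theta$, and the right side is at most $C\delta\theta^2$.
\end{itemize}
Now $\eta^2\ge ck^{-2\epsilon/5}$, while $\delta$ and $1/\theta$ are at most $k^{-\epsilon}$. So \eqref{eq:mono} fails in both models. The test therefore accepts planted samples with probability at most $1/3+o(1)$, contradicting Assumption~\ref{as:lwe}. \qed

\end{document}
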